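# The Complexity of Effective Donations in Participatory Budgeting without Diversity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In participatory budgeting (PB) with donations, voters can pledge money to lower the public cost of projects. Chen, Lackner, and Maly considered twelve rules for this setting and showed that it is $\Sigma_2^{\mathrm P}$-complete to decide whether a voter can profit from a donation of bounded size. Their reductions need unboundedly many diversity constraints, and they obtained only weaker lower bounds without them. We determine the exact complexity for all twelve rules without diversity constraints, assuming lexicographic tie-breaking. With numbers in binary, the problem is $\Sigma_2^{\mathrm P}$-complete for eight rules. For the other four it is $\mathrm P^{\mathrm{NP}}$-complete, and a single diversity constraint makes it $\Sigma_2^{\mathrm P}$-complete. With numbers in unary and no diversity constraints, two of the eight cases become NP-complete and the other ten cases are unchanged.

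## 1 Introduction

In participatory budgeting (PB), residents vote on which projects to pay for from a public budget. Chen, Lackner, and Maly [2022] extended this process by donations: a voter pledges money to a project, and the pledge is collected if the project is selected. Their model also has diversity constraints, which bound the number of selected projects of each type.

They study four rules $R^\star_\diamond$. Here $\star\in\{+,\max\}$ says whether a voter adds up her satisfactions or counts only her best project, and $\diamond\in\{\Sigma,\min\}$ says whether the rule maximizes total or minimum utility. Each rule has a Sequential and a Pareto variant, which gives twelve rules. Since a pledge can hurt the voter who makes it, she faces the problem $F$-DONATION: can she distribute a given sum so that she prefers the new outcome of rule $F$ to the old one?

The main complexity result of Chen et al. is that this problem is $\Sigma_2^{\mathrm P}$-complete for all twelve rules. The hardness comes from the diversity constraints, with one type for each variable and each clause of a formula. Without types, they prove $\mathrm P^{\mathrm{NP}}_{||}$-hardness for three of the basic rules. For the utilitarian rule $R^+_\Sigma$, they prove only weak NP-hardness and weak coNP-hardness.

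This paper closes these gaps; Table 1 gives the results.

**Table 1.** The class for which $F$-DONATION is complete under lexicographic tie-breaking, for $\diamond\in\{\Sigma,\min\}$. Brackets refer to theorems.

| Rule $F$ | No types, binary | No types, unary | One type, binary |
|---|---|---|---|
| $R^+_\Sigma$, Sequential-$R^+_\Sigma$ | $\Sigma_2^{\mathrm P}$ [5.3] | NP [5.5] | $\Sigma_2^{\mathrm P}$ [5.3] |
| Pareto-$R^+_\Sigma$ | $\Sigma_2^{\mathrm P}$ [5.3] | $\Sigma_2^{\mathrm P}$ [5.6] | $\Sigma_2^{\mathrm P}$ [5.3] |
| $R^+_{\min}$ and both variants | $\Sigma_2^{\mathrm P}$ [5.3] | $\Sigma_2^{\mathrm P}$ [5.6] | $\Sigma_2^{\mathrm P}$ [5.3] |
| $R^{\max}_\diamond$, Pareto-$R^{\max}_\diamond$ | $\mathrm P^{\mathrm{NP}}$ [5.7] | $\mathrm P^{\mathrm{NP}}$ [5.7] | $\Sigma_2^{\mathrm P}$ [5.10] |
| Sequential-$R^{\max}_\diamond$ | $\Sigma_2^{\mathrm P}$ [5.9] | $\Sigma_2^{\mathrm P}$ [5.9] | $\Sigma_2^{\mathrm P}$ [5.9] |

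For additive utilities, no types are needed. With binary numbers, $\Sigma_2^{\mathrm P}$-hardness already holds for two voters and a donor who likes only two projects. The same reduction gives a tight approximation bound for the basic and Pareto rules. Without types, a donor who likes $N$ projects can secure a $1/N$ fraction of her optimal utility in polynomial time with an NP oracle. For $N\ge2$, no larger fraction can be guaranteed in this way unless $\Sigma_2^{\mathrm P}=\mathrm P^{\mathrm{NP}}$.

For maximum utilities, types do matter. Without them, it is optimal under the basic and Pareto rules to put all the money on one project, which places the problem in $\mathrm P^{\mathrm{NP}}$. One type containing four projects restores $\Sigma_2^{\mathrm P}$-hardness. So does passing to the Sequential variant.

Our NP- and $\Sigma_2^{\mathrm P}$-hardness proofs work for every fixed tie-breaking order. The $\mathrm P^{\mathrm{NP}}$-hardness proof uses the lexicographic order, and we explain after Theorem 5.7 why some such assumption is needed.

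**Related work.** Rey, Schmidt, and Maly [2023] survey indivisible PB, including models with private funding. Aziz et al. [2022] study voters who pay for projects from their own budgets, and Boehmer et al. [2023] ask how much cheaper one losing project would have to be in order to win. To our knowledge, the bounds of Chen et al. were the best available for $F$-DONATION.

Our problem is a bilevel optimization problem. Caprara et al. [2014] prove $\Sigma_2^{\mathrm P}$-completeness for three bilevel knapsack problems, in which the leader sets the capacity or takes items. Grüne et al. [2025; 2026] prove general $\Sigma_2^{\mathrm P}$-completeness theorems for pricing and partial inverse problems, in which the leader changes the follower's objective. A donor instead lowers the costs of arbitrary items, subject only to a bound on the total. Those theorems do not cover this operation, and Theorem 5.7 shows that it can behave differently. As in the pricing reduction, we discipline the leader by giving the follower alternative solutions. Other borrowed ideas are credited where they are used.

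## 2 Preliminaries

We use the model of Chen et al. [2022]. Write $[z]=\{1,\dots,z\}$, and $x(A)=\sum_{j\in A}x_j$ for any quantity $x$ indexed by projects.

A *PB instance* $I$ has projects $C=[m]$ with positive integer costs $c_j$, voters $V$, and a budget $B\in\mathbb N_0$. Voter $i$ has a satisfaction function $\mathsf{sat}_i\colon C\to\mathbb N_0$ and a vector of pledges $b_i\in\mathbb N_0^C$. Preferences are *dichotomous* if all satisfactions are 0 or 1. A voter *approves* a set if her satisfaction is 1 on it and 0 elsewhere.

An instance may also have *types*. A type is a set of projects together with a lower and an upper bound on how many of them may be selected.

The *price* of project $j$ is $\max(0,c_j-\sum_i b_i[j])$. A *bundle* $A\subseteq C$ is *feasible* if its total price is at most $B$ and it respects the bounds of every type. Setting all pledges to zero gives the instance $I^0$. We assume that $I^0$ has a feasible bundle, which is automatic when all lower bounds are zero.

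Fix a *donor* $v\in V$ and a bound $\delta\in\mathbb N_0$. A *donation* is a vector $d\in\mathbb N_0^C$ with $d(C)\le\delta$. Replacing $b_v$ by $d$ gives the instance $I[d]$, whose prices we denote by $\pi_d$. The donation $d^j$ puts all of $\delta$ on project $j$. In our constructions, all unspecified satisfactions and pledges are zero. In particular $b_v=0$ there.

We view clauses and truth assignments as sets of literals, and clauses are nonempty. Let $\Psi$ be a CNF formula over $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_n\}$. A *witness* is an assignment $\alpha$ of $X$ such that $\alpha\cup\gamma$ satisfies $\Psi$ for no assignment $\gamma$ of $Y$. Deciding whether a witness exists is $\Sigma_2^{\mathrm P}$-complete [Stockmeyer 1976; Wrathall 1976]. All our $\Sigma_2^{\mathrm P}$-hardness proofs reduce from this problem, after two normalizations.

- **(N1)** The all-true assignment of $X$ is not a witness. To ensure this, add a new $X$-variable positively to every clause, and add an unused $Y$-variable.
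- **(N2)** For every variable $z$, the formula contains the *variable clause* $\{z,\bar z\}$. These clauses are added after (N1).

By (N2), a set of literals that meets every clause has at least $n$ literals over $X$ and at least $n$ over $Y$. If it has only $2n$ elements, it is a satisfying assignment.

## 3 Aggregation Methods

Voter $i$'s utility for a bundle is
$$\mu_i^+(A)=\sum_{j\in A}\mathsf{sat}_i(j)\qquad\text{or}\qquad\mu_i^{\max}(A)=\max_{j\in A}\mathsf{sat}_i(j),$$
with value 0 for the empty bundle. The *score* of $A$ is $\sum_i\mu^\star_i(A)$ under $R^\star_\Sigma$ and $\min_i\mu^\star_i(A)$ under $R^\star_{\min}$. Let $\mathcal R$ be the set of these four rules.

We write $A\succ A'$ if $A$ has the higher score, or if the scores are equal and the first project of the symmetric difference lies in $A$. This is *lexicographic tie-breaking*. Note that $A\supsetneq A'$ implies $A\succ A'$. A bundle *dominates* another if it gives every voter at least as much utility and some voter more.

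For $R\in\mathcal R$, the three methods are as follows.

- $R$ selects the $\succ$-best feasible bundle.
- *Pareto-$R$* computes $A_0=R(I^0)$. It selects the $\succ$-best feasible bundle among $A_0$ and the bundles dominating $A_0$.
- *Sequential-$R$* proceeds in rounds. A round applies $R$ to the remaining projects and the remaining budget, using full *costs*. It then funds the chosen projects, subtracts their *prices* from the budget, and updates the type bounds. Once a round chooses nothing, $R$ is applied a final time to what remains, now using prices. The outcome is the union of all chosen bundles.

## 4 Properties of Donations

The first lemma says that a donor who is after one particular project gains nothing by spreading her money. It extends the exchange argument behind donation-project-monotonicity [Chen et al. 2022].

**Lemma 4.1.** *Let $I$ have no types, and let $F$ be $R$ or Pareto-$R$ for some $R\in\mathcal R$. If $j\in F(I[d])$ for some donation $d$, then $\mu_v(F(I[d^j]))\ge\mathsf{sat}_v(j)$.*

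*Proof.* The rule $F$ selects the $\succ$-best feasible member of a family $\mathcal X$ of bundles. Neither $\succ$ nor $\mathcal X$ depends on pledges. Moreover, any bundle dominating a member of $\mathcal X$ belongs to $\mathcal X$.

Let $A=F(I[d])$ and $A'=F(I[d^j])$. Suppose that $\mu_v(A')<\mathsf{sat}_v(j)$, so that $j\notin A'$. Let $\pi_0$ denote the prices when $v$ pledges nothing.

If $\pi_0(j)\le\delta$, then $j$ is free in $I[d^j]$, so $A'\cup\{j\}$ is feasible there. This bundle dominates $A'$ and hence lies in $\mathcal X$. Since $A'\cup\{j\}\succ A'$, this contradicts the choice of $A'$.

If $\pi_0(j)>\delta$, then
$$\pi_{d^j}(A)=\pi_0(A)-\delta\le\pi_d(A)\le B,\qquad \pi_d(A')\le\pi_0(A')=\pi_{d^j}(A')\le B.$$
Thus both bundles are feasible in both instances, which forces $A=A'$. But $j\in A\setminus A'$. ∎

The second lemma transfers hardness to the two variants. It adapts the auxiliary donor whom Chen et al. use for this purpose. To *mask* a project, we raise its cost by $B+1$ and let some voter other than $v$ pledge an additional $B+1$ to it. This changes no price $\pi_d$, but it excludes the project from all feasible bundles of $I^0$.

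**Lemma 4.2.** *Let all lower bounds of $I$ be zero, and obtain $J$ by masking every project. For each $R\in\mathcal R$ and each donation $d$, we have Sequential-$R(J[d])=R(I[d])$. If this bundle has positive score, it also equals Pareto-$R(J[d])$.*

*Proof.* Only $\emptyset$ is feasible in $J^0$. Hence Sequential-$R$ chooses nothing in its first round and then returns $R(J[d])=R(I[d])$. For Pareto-$R$ we have $A_0=\emptyset$, and every bundle of positive score dominates $\emptyset$. ∎

Whenever we apply Lemma 4.2, all outcomes have positive score.

## 5 Finding Effective Donations

> **$F$-DONATION**
> **Input:** A PB instance $I$, a voter $v$, and a bound $\delta$.
> **Question:** Is there an *effective* donation, that is, a donation $d$ with $\mu_v(F(I[d]))>\mu_v(F(I))$?

Here $\mu$ is the utility function underlying $F$. Numbers are in binary unless stated otherwise. The $\Sigma_2^{\mathrm P}$ upper bound below is due to Chen et al.; we include a proof for our tie-breaking order.

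**Proposition 5.1.** *For each of the twelve rules $F$, the outcome is computable in polynomial time with an NP oracle, and $F$-DONATION is in $\Sigma_2^{\mathrm P}$.*

*Proof.* To find the $\succ$-best member of a polynomial-time recognizable family, find the best score by binary search and then decide the projects in order. Each rule performs at most $m+2$ such optimizations. Guessing $d$ and comparing the two outcomes places the problem in $\mathrm{NP}^{\mathrm{NP}}=\Sigma_2^{\mathrm P}$. ∎

### 5.1 With no diversity constraints: additive utilities

The donor may pledge to any project, so a reduction has to control where her money goes. We do this with *guards*: a misplaced pledge makes a bundle feasible that has a high score but is poor for the donor.

The first two reductions share the following setup. Each project $j$ has a nonzero vector $w_j$ of nonnegative integers, a *surcharge* $\sigma_j\in\mathbb Z$, and a *bonus* $\beta_j\in\mathbb N_0$. Unspecified entries, surcharges, and bonuses are zero. Given a target vector $W$, a bundle $A$ is *exact* if $w(A)=W$.

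We read vectors as integers in a base exceeding every entry of $W$ and of $w(C)$, so that sums over bundles produce no carries. Put
$$L=1+\delta+\sum_{j}(|\sigma_j|+\beta_j),\qquad c_j=Lw_j+\sigma_j,\qquad s_j=Lw_j+\beta_j,\qquad B=LW.$$
Nobody other than $v$ pledges.

**Lemma 5.2.** *Suppose that some exact bundle has surcharge zero, and let $d$ be a donation. An exact bundle $A$ is feasible if and only if $d(A)\ge\sigma(A)$. The feasible bundles maximizing $s$ are precisely the feasible exact bundles of maximum bonus.*

*Proof.* Every cost exceeds $\delta$, so $\pi_d(A)=Lw(A)+\sigma(A)-d(A)$. This gives the first claim, and it shows that some exact bundle is feasible. If $w(A)\ge W+1$, then $A$ is infeasible by the choice of $L$. If $w(A)\le W-1$, then $s(A)<LW$. An exact bundle has $s(A)=LW+\beta(A)$. ∎

**Theorem 5.3.** *Let $F$ be $R^+_\Sigma$, $R^+_{\min}$, or a Sequential or Pareto variant of these. Then $F$-DONATION is $\Sigma_2^{\mathrm P}$-complete, even with two voters and no types.*

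*More precisely, fix $N\ge2$. Hardness holds on instances where $v$ has the same positive satisfaction for $N$ projects, called prizes, and satisfaction zero for all others, $F(I)$ contains exactly one prize, and one of the following holds:*

1. *some donation gets all $N$ prizes funded; or*
2. *every donation gets exactly one prize funded.*

*Proof.* By Lemma 4.2, it suffices to treat $R^+_\Sigma$ and $R^+_{\min}$. We build on the textbook digit encoding of satisfiability as SUBSET SUM.

*Projects.* Vectors have one prize coordinate, one coordinate per variable, and one per clause. The target $W$ has entry $N$ at the prize coordinate, 1 at each variable, and $|S|$ at each clause $S$. The *ordinary* projects are:

- the prizes $p_1,\dots,p_N$, each with a 1 at the prize coordinate;
- the literals $\ell$, each with a 1 at its variable and at every clause containing $\bar\ell$;
- for each clause $S$, a group of $|S|$ *slack* projects, each with a 1 at $S$.

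The *special* projects are:

- a project $r$, with $N-1$ at the prize coordinate and 1 at every clause;
- a project $f$, with vector $W-w_{p_1}$;
- for each $Y$-literal or slack project $j$, a guard $g_j$ with vector $W-w_{p_1}-w_j$.

*Costs and donation bound.* Let $K$ be the total number of prizes, $Y$-literals, and slack projects. Each $X$-literal has surcharge $2K$, each guard has surcharge 1, and $r$ has surcharge $-K$. Each prize has bonus 1, while $r$ and the guards have bonus $N$. Set $\delta=2Kn$.

**Claim.** *Every exact bundle is of one of the following kinds.*

| Kind | Contents | $\sigma$ | $\beta$ |
|---|---|---|---|
| default | $f$ and one prize | $0$ | $1$ |
| good | all prizes, an assignment of $X\cup Y$, slack projects | $2Kn$ | $N$ |
| refuting | $r$, one prize, a satisfying assignment, slack projects | $2Kn-K$ | $N+1$ |
| guarding | one guard, one prize, $Y$-literals or slack projects | $1$ | $N+1$ |

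*Every assignment occurs in a good bundle, and every satisfying assignment occurs in a refuting bundle. All bundles $\{f,p_k\}$ and $\{g_j,j,p_k\}$ are exact.*

*Proof of the claim.* The project $f$ and all guards have a 1 at each $X$-variable, so an exact bundle contains at most one of them. Each of them also has the full entry $|S|$ at some clause $S$. For the guard of a $Y$-literal, take the variable clause of $x_1$. For the guard of a slack project, take any clause other than its own. Thus none of them can be combined with $r$, and an exact bundle has at most one special project.

The prize coordinate now forces one prize if there is a special project, and all $N$ prizes otherwise. With $f$ and a prize, nothing else fits. With a guard, no $X$-literal fits.

In the two remaining cases, the variable coordinates force an assignment. Its contribution to clause $S$ is the number of false literals of $S$. Without $r$, slack projects can always complete this number to $|S|$. With $r$, they can do so exactly when it is at most $|S|-1$, that is, when $S$ is satisfied. The last assertion follows from the definitions of $f$ and $g_j$. ◆

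*Voters.* There are two voters, $v$ and $u$. For $R^+_\Sigma$, the donor approves the prizes and $\mathsf{sat}_u(j)=s_j-\mathsf{sat}_v(j)$. The score is then $s$.

For $R^+_{\min}$, the donor values each prize at $s(C)$ and $\mathsf{sat}_u(j)=s_j$. The score is then $s(A)$ if $A$ contains a prize, and zero otherwise.

Every exact bundle contains a prize. By Lemma 5.2, both rules therefore select a feasible exact bundle of maximum bonus.

*Correctness.* Without pledges, the outcome is a default bundle. Only good bundles have more than one prize. It remains to show that some donation yields a good outcome if and only if $\Psi$ has a witness.

Let $\alpha$ be a witness, and pledge $2K$ to each of its literals. A good bundle containing $\alpha$ is feasible. Guarding bundles receive nothing and are infeasible. No refuting bundle contains all of $\alpha$, so each receives at most $2K(n-1)<2Kn-K$ and is infeasible. The outcome is therefore good.

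Conversely, let $d$ yield a good outcome $A$, and let $\alpha$ be its assignment of $X$. Then no refuting or guarding bundle is feasible. The bundles $\{g_j,j,p_k\}$ show that each prize, $Y$-literal, and slack project receives less than 1. Since $d(A)\ge2Kn$, it follows that $d(\alpha)>2Kn-K$. Any refuting bundle containing $\alpha$ would thus be feasible. Hence there is none, and $\alpha$ is a witness. ∎

The reduction remains correct if pledges may be nonnegative real numbers. For the two basic rules, it uses no initial pledges. Its gap also matches the guarantee of Lemma 4.1.

**Corollary 5.4.** *Let $F$ be $R^+_\Sigma$, $R^+_{\min}$, or a Pareto variant of these. Consider instances without types in which $v$ has positive satisfaction for at most $N$ projects. A donation attaining at least $\frac1N\max_d\mu_v(F(I[d]))$ is computable in polynomial time with an NP oracle. For fixed $N\ge2$, no such algorithm guarantees a larger fraction unless $\Sigma_2^{\mathrm P}=\mathrm P^{\mathrm{NP}}$.*

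*Proof.* If the optimum is positive, some project in an optimal outcome contributes at least a $1/N$ fraction of it. By Lemma 4.1, the best of $d^1,\dots,d^m$ attains that much, and Proposition 5.1 lets us find it. An algorithm with a better guarantee, followed by an evaluation of the outcome, would distinguish the two cases of Theorem 5.3. ∎

Theorem 5.3 uses large numbers. With unary numbers, the outcome of $R^+_\Sigma$ is easy to compute, but donating remains hard. We encode edges by numbers with distinct pairwise sums, as Caprara et al. [2014] do for knapsack interdiction.

**Theorem 5.5.** *Let $F$ be $R^+_\Sigma$ or Sequential-$R^+_\Sigma$. With unary numbers and no types, $F$-DONATION is NP-complete. Hardness holds even if preferences are dichotomous and $v$ approves two projects.*

*Proof.* The knapsack dynamic program over budget values, with profits $2^m\sum_i\mathsf{sat}_i(j)+2^{m-j}$, computes $R^+_\Sigma$ in polynomial time. The Sequential variant calls it at most $m+2$ times. Hence a donation can be verified in polynomial time.

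For hardness, Lemma 4.2 lets us consider $R^+_\Sigma$ only. We reduce from INDEPENDENT SET. Let the graph have vertex set $[h-2]$, with $h\ge5$ and no isolated vertices, and let $k\ge1$ be the required size.

*Projects.* There are $h$ *basic* projects $i\in[h]$, with $w_i=(1,i,i^2)$. Write $o=h-1$ and $p=h$, and let $W=w([h])$. A *complement* of $S\subseteq[h]$ is a project with vector $W-w(S)$. We add two complements $f$ and $g_o$ of $\{o\}$, a complement $g_p$ of $\{p\}$, and a complement $g_e$ of each edge $e$.

*Costs and donation bound.* The surcharges of $p,g_o,g_p,g_e$ are $k,1,1-k,2$, and their bonuses are $1,2,2,2$. Set $\delta=k$. As there are only three coordinates, all numbers are polynomially bounded.

*Voters.* The donor approves $\{o,p\}$. For each project $j$, there are $s_j-\mathsf{sat}_v(j)$ further voters who approve $\{j\}$. The score is $s$.

*Correctness.* Two complements have first coordinates summing to at least $2h-4>h$, so no exact bundle contains both. A set of one or two basic projects is determined by its size, sum, and sum of squares. Thus the exact bundles are the following.

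| Bundle | $\{f,o\}$ | $[h]$ | $\{g_o,o\}$ | $\{g_p,p\}$ | $\{g_e\}\cup e$ |
|---|---|---|---|---|---|
| $\sigma$ | 0 | $k$ | 1 | 1 | 2 |
| $\beta$ | 0 | 1 | 2 | 3 | 2 |

The initial outcome is $\{f,o\}$, and only $[h]$ is better for $v$. By Lemma 5.2, the outcome is $[h]$ exactly when all $k$ units go to vertices and no edge receives more than one unit in total. Since no vertex is isolated, these donations are precisely the indicator vectors of independent sets of size $k$. ∎

For the other four additive rules, small numbers do not help.

**Theorem 5.6.** *With unary numbers and no types, $F$-DONATION is $\Sigma_2^{\mathrm P}$-complete*

1. *for $R^+_{\min}$ and both its variants, even if all satisfactions are at most 3; and*
2. *for Pareto-$R^+_\Sigma$, even if preferences are dichotomous.*

*Proof.* *Projects and costs.* Let $K=2n+1$, $B=2K$, and $\delta=n$. Each literal is a project of cost 1. There are five *large* projects: $o,p,f$ of cost $K$, a guard $g$ of cost $K+1$, and $r$ of cost $K-n$. Three large projects cost at least $3K-n>B+\delta$, so a feasible bundle contains at most two.

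The *requirements* are the sets
$$\{o,p\},\qquad\{o,g\},\qquad\{x_i,\bar x_i,f,g\}\ \ (i\in[n]),\qquad S\cup\{p,f,g\}\ \ (S\in\Psi).$$
Call a bundle *valid* if it has at most two large projects and meets every requirement. A valid bundle is *blocking* if it contains $g$ or $r$. It is *good* if it is not blocking and contains $p$, and it is *plain* in the remaining case.

By the requirement $\{o,g\}$, the good bundles are exactly the valid bundles containing both $o$ and $p$. The plain bundle $\{o,f\}$ is always feasible.

*Voters.* There is one voter per requirement, and $v$ is the voter for $\{o,p\}$. We arrange that the outcome is always valid, with blocking bundles preferred to good ones and good bundles to plain ones.

For $R^+_{\min}$, each of these voters values the members of her requirement at 3. One more voter values $f,p,g,r$ at $1,2,3,3$. A bundle missing a requirement has score 0. Plain bundles have score at most 1, which $\{o,f\}$ attains. Good bundles have score 2, and blocking bundles have score at least 3. The two variants follow by Lemma 4.2.

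For Pareto-$R^+_\Sigma$, each of these voters approves her requirement. Let $Q$ be one more than the total number of their approvals. Add $Q$ voters approving $\{p\}$, $2Q$ approving $\{g\}$, and $2Q$ approving $\{r\}$. Mask all projects except $o$ and $f$, which leaves prices unchanged.

Then $A_0=\{o,f\}$. It gives utility exactly 1 to each requirement voter and 0 to the added voters. Hence every feasible bundle dominating $A_0$ is valid, and every good or blocking bundle dominates $A_0$. Plain, good, and blocking bundles have scores in $[0,Q)$, $[Q,2Q)$, and $[2Q,\infty)$, respectively.

*Correctness.* A good bundle contains $\{o,p\}\cup\alpha$ for some assignment $\alpha$ of $X$, so it is initially infeasible. Every valid bundle contains $o$ or $p$. A donation is therefore effective exactly when it yields a good outcome.

Let $\alpha$ be a witness, and pledge 1 to each of its literals. The good bundle $\{o,p\}\cup\alpha$ is feasible. A blocking bundle with $g$ also contains $o$ or $p$, so its price exceeds $B$. A feasible blocking bundle without $g$ contains $r$ and $o$, and hence neither $p$ nor $f$. Its literals must then meet every clause at a price of at most $n$. The $Y$-literals use up this amount, so the literals form a satisfying assignment extending $\alpha$. This is impossible, and the outcome is good.

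Conversely, let $d$ yield a good outcome containing $\{o,p\}\cup\alpha$. The blocking bundle $\{g,p\}$ is infeasible, so $d_p=0$. Consequently $\pi_d(\{o\}\cup\alpha)\le K$. If some $\alpha\cup\gamma$ satisfied $\Psi$, then $\{o,r\}\cup\alpha\cup\gamma$ would be a blocking bundle of price at most $K+(K-n)+n=B$. Hence $\alpha$ is a witness. ∎

### 5.2 With no diversity constraints: maximum utilities

We use the following theorem of Krentel [1988]. Given a CNF formula over $x_1,\dots,x_n$, it is $\mathrm P^{\mathrm{NP}}$-complete to decide whether it is satisfiable and its lexicographically largest satisfying assignment sets $x_n$ to true. As in Chen et al., voters will represent clauses.

**Theorem 5.7.** *Let $F$ be $R^{\max}_\Sigma$, $R^{\max}_{\min}$, or a Pareto variant of these. With lexicographic tie-breaking and no types, $F$-DONATION is $\mathrm P^{\mathrm{NP}}$-complete. Hardness holds even with unary numbers and $\delta=1$.*

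*Proof.* If $d$ is effective, then $F(I[d])$ contains a project $j$ with $\mathsf{sat}_v(j)>\mu_v(F(I))$. By Lemma 4.1, the donation $d^j$ is effective too. It thus suffices to compute the outcomes of $I,I[d^1],\dots,I[d^m]$, and Proposition 5.1 gives membership.

For hardness, Lemma 4.2 lets us consider the basic rules. Let $\phi$ be an instance of Krentel's problem. We may assume that the all-false assignment satisfies $\phi$. To achieve this, introduce a new first variable $x_0$, add $\bar x_0$ to every clause, add the clause $\{x_0,\bar x_n\}$, and renumber. This preserves the answer. We also add all variable clauses.

*Projects and costs.* The projects are $x_1,\dots,x_n,\bar x_1,\dots,\bar x_n$, in this order. Project $x_n$ costs 2 and all others cost 1. Set $B=n$ and $\delta=1$.

*Voters.* Each clause is approved by two voters. For $R^{\max}_\Sigma$, the donor approves $\{x_n\}$ and one more voter approves $\{\bar x_n\}$. For $R^{\max}_{\min}$, the donor values $x_n$ at 2 and every other project at 1.

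*Correctness.* In both $I$ and $I[d^{x_n}]$, feasible bundles have at most $n$ literals. Among such bundles, those meeting every clause are the satisfying assignments. Under $R^{\max}_\Sigma$ they have score $2|\phi|+1$, and all others have score at most $2|\phi|$. Under $R^{\max}_{\min}$ they have score 1, and all others have score 0.

In $I$, the all-false assignment is feasible and no assignment containing $x_n$ is. So the outcome is an assignment without $x_n$. In $I[d^{x_n}]$ all assignments are feasible, so the outcome is the lexicographically largest satisfying one. By Lemma 4.1, an effective donation exists exactly when this assignment contains $x_n$. ∎

**Remark.** For $R^{\max}_\Sigma$ with binary numbers, ties can be avoided. Let each clause voter use the value $2^n$, and replace the other two voters by $n$ voters, where voter $i$ values $x_i$ at $2^{n-i}$ and voter $n$ is $v$.

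For $R^{\max}_{\min}$, and for $R^{\max}_\Sigma$ with unary numbers, the lower bound must depend on tie-breaking unless $\mathrm P^{\mathrm{NP}}=\mathrm P^{\mathrm{NP}}_{||}$. Indeed, suppose that ties are broken first in favor of $v$ and then lexicographically. Lemma 4.1 still holds, with the same proof. The pair of score and donor's utility has polynomially many possible values, so parallel NP queries determine it for all $m+1$ relevant outcomes. The problem then lies in $\mathrm P^{\mathrm{NP}}_{||}$, the class in the lower bounds of Chen et al.

The last two reductions share their voters. Designate a set $H$ of projects as *heads*, with distinct *ranks* $\rho(h)\in[|H|]$, and single out a head $p$. Each head has a list of *requirements*, which are sets of projects outside $H$. A bundle is now called *valid* if it has exactly one head and meets all requirements of that head. Its rank is the rank of its head.

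**Lemma 5.8.** *For $R\in\{R^{\max}_\Sigma,R^{\max}_{\min}\}$, one can construct in polynomial time at least two voters, including $v$, with the following properties.*

1. *Among bundles with at most one head, valid bundles have positive score and outscore invalid ones. Their scores increase strictly with rank.*
2. *On nonempty bundles, $v$'s utility depends only on whether $p$ is present, and it is higher if $p$ is present.*

*Preferences are dichotomous for $R^{\max}_\Sigma$, and satisfactions are at most $|H|+1$ for $R^{\max}_{\min}$.*

*Proof.* Let $K=|H|$. For a requirement $S$ of head $h$, put $T_{h,S}=S\cup(H\setminus\{h\})$. A bundle with exactly one head is valid if and only if it meets all these sets.

For $R^{\max}_\Sigma$, each set $T_{h,S}$ is approved by $2K+2$ voters. Let $Q$ be the total number of these voters. Each singleton $\{h\}$ is approved by $2\rho(h)$ further voters, and $v$ approves $\{p\}$. A valid bundle with head $h$ has score $Q+2\rho(h)$, plus 1 if $h=p$. A bundle without a head has score at most $Q$. An invalid bundle with one head has score at most $Q-(2K+2)+2K+1<Q$.

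For $R^{\max}_{\min}$, each set $T_{h,S}$ has one voter who values its members at $K$. Another voter values each head at its rank. The donor values $p$ at $K+1$ and all other projects at $K$. The score of a valid bundle is its rank, and an invalid bundle with at most one head has score 0. ∎

Lemma 4.1 does not extend to the Sequential variants, where a pledge to an early winner changes the budget of later rounds. The donor then resembles the capacity-setting leader in Caprara et al. [2014], but she acts once per round. We use each round to fix one variable.

**Theorem 5.9.** *Let $F$ be Sequential-$R^{\max}_\Sigma$ or Sequential-$R^{\max}_{\min}$. Then $F$-DONATION is $\Sigma_2^{\mathrm P}$-complete, even with unary numbers and no types. For Sequential-$R^{\max}_\Sigma$, hardness holds even if preferences are dichotomous and $v$ approves one project.*

*Proof.* Put $L=2n+3$ and $M=(4n+2)L$, and let $\theta_i=2n+2-i$ for $0\le i\le n$.

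*Projects and costs.* The *small* projects are the literals and $n$ *tokens* $z_1,\dots,z_n$. Each costs $L$. The heads, in decreasing order of rank, are $t_0,t_1,\bar t_1,\dots,t_n,\bar t_n,r,p$.

| Head | Cost | Requirements |
|---|---|---|
| $t_0$ and $p$ | $M$ | none |
| $t_i$, $i\in[n]$ | $M-2L+\theta_i$ | $\{z_i\}$ and $\{x_i\}$ |
| $\bar t_i$, $i\in[n]$ | $M-2L$ | $\{z_i\}$ and $\{\bar x_i\}$ |
| $r$ | $M-2nL$ | all clauses of $\Psi$ |

*Voters, pledges, and budget.* Take the voters of Lemma 5.8. One voter other than $v$ pledges the full cost of each small project. She also pledges all but 2 of the cost of each head other than $r$ and $p$. Set $B=M+2n+2$ and $\delta=2n$. Two heads cost at least $2(M-2nL)=M+2L>B$, so Lemma 5.8 applies in every round.

*The rounds.* Number the rounds from 0 and fix any donation. We claim the following.

- For $0\le i\le n+1$, round $i$ starts with budget $M+\lambda_i$, where $2n+2-2i\le\lambda_i\le2n+2$. In particular, $0\le\lambda_i<L$.
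- Round 0 chooses $\{t_0\}$.
- Round $i\in[n]$ chooses $\{t_i,z_i,x_i\}$ if $\lambda_i\ge\theta_i$, and $\{\bar t_i,z_i,\bar x_i\}$ otherwise.

We argue by induction. In round 0, the bundle $\{t_0\}$ is affordable, has the highest rank, and leaves no room for a small project. In round $i\in[n]$, every head ranked above $t_i$ has been funded or has lost its token. The two bundles in the claim cost $M+\theta_i$ and $M$, and neither leaves room for another project. So the choice is as claimed. The price paid in each of these rounds lies between 0 and 2, which gives the bounds on $\lambda_{i+1}$.

After round $n$, the unfunded $X$-literals form an assignment $\alpha$. In round $n+1$, only $r$ and $p$ can head a valid bundle, and $\{p\}$ is affordable. Alongside $r$ there is room for exactly $2n$ small projects. Therefore the round chooses $p$ if $\alpha$ is a witness, and a bundle with head $r$ otherwise.

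In the latter case, the remaining budget is at most
$$(2n+2)+2nL+\delta<(2n+2)L<M-\delta.$$
Then $p$ is never funded, not even in the final application of the rule. Thus $p$ is funded if and only if $\alpha$ is a witness.

*Correctness.* If $v$ pledges nothing, then $\lambda_i=2n+2-2i<\theta_i$ for all $i\in[n]$, so $\alpha$ is all-true. By (N1), $p$ is not funded. A donation is therefore effective exactly when the resulting $\alpha$ is a witness.

It remains to show that every assignment $\alpha$ results from some donation. Let $\varepsilon_0=1$. For $i\in[n]$, let $\varepsilon_i=1$ if $\bar x_i\in\alpha$ and $\varepsilon_i=0$ otherwise. For each $i\in[n]$, pledge $1-\varepsilon_{i-1}+\varepsilon_i\in\{0,1,2\}$ to $t_{i-1}$ if $\varepsilon_{i-1}=1$, and to $\bar t_{i-1}$ otherwise. The total is at most $2n$.

By induction, this head is the one chosen in round $i-1$, its price is $1+\varepsilon_{i-1}-\varepsilon_i$, and $\lambda_i=\theta_i-1+\varepsilon_i$. Hence round $i$ funds $x_i$ exactly when $\varepsilon_i=1$, and the unfunded literals form $\alpha$. ∎

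### 5.3 With one diversity constraint

Theorems 5.3 and 5.9 persist when a vacuous type is added. For the remaining four rules, one upper bound is enough to reach $\Sigma_2^{\mathrm P}$. Unlike the many-type construction of Chen et al., ours uses a positive budget.

**Theorem 5.10.** *Let $F$ be $R^{\max}_\Sigma$, $R^{\max}_{\min}$, or a Pareto variant of these. Then $F$-DONATION is $\Sigma_2^{\mathrm P}$-complete, even with unary numbers and a single type, which has four projects, lower bound 0, and upper bound 1. For the two basic rules, hardness holds with unit costs and no initial pledges. For $R^{\max}_\Sigma$, preferences can in addition be dichotomous.*

*Proof.* By Lemma 4.2, it suffices to treat the basic rules.

*Projects and the type.* The projects are the literals, a set $Z$ of $n+1$ further projects, and the heads $g,r,p,f$, in decreasing order of rank. All costs are 1. The type consists of the heads, so a feasible bundle has at most one head. The requirements are as follows.

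- For $g$: all singletons of $Z$.
- For $r$: all clauses of $\Psi$.
- For $p$: all singletons of $Z$ and all sets $\{x_i,\bar x_i\}$.
- For $f$: none.

*Voters and budget.* Take the voters of Lemma 5.8, and set $B=\delta=n+1$.

*Correctness.* Since $\{f\}$ is feasible, the outcome is always a feasible valid bundle of highest rank. A valid bundle with head $p$ has at least $2n+2$ projects, so it is initially infeasible. A donation is therefore effective exactly when it gets $p$ funded.

Let $\alpha$ be an assignment of $X$, and let $d_\alpha$ pledge 1 to each member of $\{p\}\cup\alpha$. Under $d_\alpha$, the valid bundle $\{p\}\cup Z\cup\alpha$ is feasible. Every valid bundle with head $g$ has price at least $n+2$. A valid bundle with head $r$ spends at least $n+1$ on $r$ and its $Y$-literals. It can be feasible only if it has exactly $n$ such literals and its $X$-literals are those of $\alpha$. Conversely, $\{r\}\cup\alpha\cup\gamma$ is valid and feasible whenever $\alpha\cup\gamma$ satisfies $\Psi$. Thus $d_\alpha$ is effective if and only if $\alpha$ is a witness.

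Finally, let $d$ be any effective donation. The outcome contains $\{p\}\cup Z\cup\alpha$ for some assignment $\alpha$. This set has $B+\delta$ members, so $d$ pledges one unit to each of $n+1$ of them. No member of $Z$ receives a pledge, since otherwise $\{g\}\cup Z$ would be feasible. Hence $d=d_\alpha$, and $\alpha$ is a witness. ∎

## 6 Outlook

For eight of the twelve rules, the budget constraint alone makes effective donation $\Sigma_2^{\mathrm P}$-hard. For the other four, a donor facing no diversity constraints needs to compare only $m$ single-project donations.

Two questions remain. First, our reduction for the Sequential rules with maximum utilities relies on pledges by a second voter, as do the reductions that use masking. A full classification for a sole donor is not given here. Second, Corollary 5.4 concerns algorithms with an NP oracle. It would be useful to know the best polynomial-time approximation ratio for $R^+_\Sigma$ with unary numbers, where outcomes can be computed efficiently.
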